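\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\ud}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\bZ}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Correction of approximate MCMC without reversibility]{Lower bounds for black-box correction of approximate MCMC without reversibility}
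\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov chain targeting an approximate distribution can be corrected by importance sampling (IS) or by delayed acceptance (DA). DA can be far more efficient, but unlike IS it needs a reversible kernel. We ask what can be gained over IS when reversibility is not assumed. We consider all Markov transitions which access the approximate kernel only by simulation, and which preserve the reweighted target whichever uniformly ergodic kernel is supplied. When such a transition is run with a Harris ergodic kernel whose forward and backward jumps have no atoms, it can only produce a time change of the approximate chain, even if that chain happens to be reversible. Consequently, if its stationary averages need $t$ simulations in expectation to halve the variance of every function, then IS with exact weights has asymptotic variance at most $36t$ times the target variance. We identify the least possible $t$ up to absolute constants. We also construct a family of finite chains which satisfy detailed balance up to a factor $1-1/m$, with weights in $[1,2^d]$, on which any estimator needs $2^d/3$ simulations to reach a fixed accuracy. IS matches this up to a factor polynomial in $m$ and $d$, whereas DA with access to the time reversal has polynomial cost.
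\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo (MCMC) is often much easier to implement for an approximation $\pi_a$ than for the distribution of interest $\pi\propto w\pi_a$. Given a Markov kernel $P$ which leaves $\pi_a$ invariant, there are two standard ways to remove the approximation error. Importance sampling (IS) runs $P$ and weights the output by $w$. Delayed acceptance (DA) uses $P$ as a proposal and accepts or rejects according to the ratio of the weights \cite{christen-fox,liu}.

Vihola, Helske and Franks \cite{vhf} develop the IS approach for arbitrary Harris ergodic kernels and compare it with DA. Among the advantages of IS, they point out that DA needs $P$ to be reversible. In favour of DA, they note its robustness to the tails of $\pi_a$ \cite[Section 2.3]{vhf}. Indeed, DA only compares the weights of successive states, and it can be exponentially more efficient than IS. One would like to improve on the estimator of \cite{vhf} by a method which has both properties: validity without reversibility, and the efficiency of DA.

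We show that this is impossible, in two senses, for methods which use $P$ as a black box. Cost is measured throughout by the number of simulated transitions of $P$, and the weights are available exactly.

First, we consider MCMC corrections which are exact for all uniformly ergodic kernels. They may branch, backtrack, carry auxiliary variables and be tuned to the problem at hand. On \emph{every} Harris ergodic kernel with atomless forward and backward jumps, their output is a time change of the approximate chain (Theorem \ref{thm:rigid}). Their efficiency, in the worst case over test functions, then exceeds that of IS by at most an absolute constant (Theorem \ref{thm:main}).

Second, we drop exactness and allow arbitrary estimators. A worst-case lower bound then shows that the exponential advantage of DA can be lost under an arbitrarily small relative violation of detailed balance (Theorem \ref{thm:finite}).

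\subsection{Related work}

The closest result is due to Franks and Vihola \cite{franks-vihola}. For reversible $P$, and with $\pi_a(w)=1$, they bound the asymptotic variance of IS by $\|w\|_\infty$ times the sum of the asymptotic variance of DA and the target variance. They also give examples in which either method is arbitrarily better than the other. Their comparison holds function by function and rests on Dirichlet forms of reversible chains. Ours concerns a different class of competitors and the worst case over functions. It needs no reversibility and has no factor depending on $w$.

Exact corrections which do not need reversibility exist. A weighted chain can be turned into a jump process \cite{malefaki-iliopoulos} or into a Markov chain with a counter \cite{andral}, and Kac's formula leads to related samplers \cite{kick-kac}. The stopping rule which we use for upper bounds is the resolvent of such a time change, and we claim no novelty for it. Our contribution is the converse statement, that all black-box corrections valid without reversibility are time changes. We are not aware of an earlier result of this kind. Other limits of exact approximation are known for non-negative unbiased estimators \cite{jacob-thiery} and for reversible multiproposal algorithms \cite{pozza-zanella}.

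Webber, Aristoff and Simpson \cite{webber} find the least asymptotic variance of weighted ensemble methods, which also use a possibly non-reversible kernel as a black box. These are weighted population methods. They fall outside our first result, but are covered by the second. Bressan, Peserico and Pretto \cite{bressan} show that reversibility reduces the query complexity of estimating a single stationary probability. Theorem \ref{thm:finite} is a separation in the same spirit, in which the hard chains are nearly reversible and the corresponding DA chains mix rapidly.

The constant which governs our bounds is a time-changed version of the inverse singular value gap \cite{chatterjee,eberle-lorler}; see also \cite{hermon} for the link with hitting times. Our proofs use random labellings as in random oracle arguments, Doob's crossing argument, Maz'ya's integration of capacities over level sets \cite{mazya}, and canonical paths \cite{diaconis-stroock}.

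\subsection{Outline}

Section \ref{sec:problem} describes the class of corrections and how their cost is measured, and Section \ref{sec:notation} collects notation and assumptions. The time change property is stated in Section \ref{sec:time}, and the comparison with IS in Section \ref{sec:variance}. Section \ref{sec:finite} treats arbitrary estimators, and Section \ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{The correction problem}
\label{sec:problem}

Let $\T$ be a standard Borel space and $w:\T\to[0,\infty)$ a fixed measurable function. In the latent variable setting of \cite{vhf}, $\T$ is the hyperparameter space and $w$ is proportional to the ratio of the exact and approximate marginal likelihoods.

\subsection{An algorithmic description}

The IS method simulates a Markov chain $(\Theta_k)$ with kernel $P$ and returns
\begin{equation}
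E_n(f)\defeq\frac{\sum_{k=1}^n w(\Theta_k)f(\Theta_k)}{\sum_{k=1}^n w(\Theta_k)}.
\label{eq:is}
\end{equation}
The DA method moves from $\theta$ by drawing $\theta'\sim P(\theta,\cdot)$ and accepting it with probability $\min\{1,w(\theta')/w(\theta)\}$. Neither method needs to know anything about $P$ except how to simulate from it.

We consider all transitions which share this feature. To allow for auxiliary variables, fix a standard Borel space $\Sp$ and a Markov kernel $Q$ from $\T$ to $\Sp$. For a probability $\nu$ on $\T$ with $0<\nu(w)<\infty$, write
\[
\nu^w(\ud\theta,\ud s)\defeq\nu(\ud\theta)w(\theta)Q(\theta,\ud s)/\nu(w).
\]
The variable $s$ may be a velocity, a counter, or the stored weights of a pseudo-marginal algorithm. When $\Sp$ is a singleton we omit it.

\begin{definition}[Universal correction]
\label{def:rule}
A \emph{correction} receives an input in $\T\times\Sp$ and an independent random seed, and proceeds in rounds. In each round, a measurable function of the input, the seed and the earlier answers selects one of two actions:
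\begin{enumerate}[label=(\roman*)]
\item \emph{call} the supplied kernel at a point $x\in\T$, and receive as the answer a fresh draw from the kernel at $x$; or
\item stop, and output a point of $\T\times\Sp$.
\end{enumerate}
The correction is \emph{universal} if the following holds for every uniformly ergodic kernel on $\T$ whose invariant probability $\nu$ satisfies $0<\nu(w)<\infty$: when the input has law $\nu^w$, the correction stops almost surely and the output has law $\nu^w$.
\end{definition}

The called points and the output are unrestricted. The correction may depend on $w$ and $Q$ in any way, and it may be designed with one particular kernel in mind, provided that it remains exact for the others.

DA is a correction, but it is guaranteed to be exact only for reversible kernels. The following \emph{stopping rule}, with parameter $\Delta>0$, is universal (Proposition \ref{prop:stop}).
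\begin{enumerate}
\item[S1:] With probability $w(\theta)/(w(\theta)+\Delta)$, stop and output the current point $\theta$.
\item[S2:] Otherwise replace $\theta$ by a draw from $P(\theta,\cdot)$ and return to S1.
\end{enumerate}

\subsection{Comparison with importance sampling}

Run a universal correction with the kernel $P$ and an input of law $\pi_a^w$. Let $N$ be the number of calls, and let $C\defeq\E N$. Under the assumptions of Section \ref{sec:notation}, and if $C<\infty$, iterating the correction gives a stationary chain $(Y_k,S_k)_{k\ge0}$ with $Y_k\sim\pi$; see Theorem \ref{thm:rigid}. Let $\tau$ be the least $n$ such that
\begin{equation}
\Var\bigg(\frac1n\sum_{k=1}^n f(Y_k)\bigg)\le\frac12\Var_\pi(f)
\qquad\text{for all bounded measurable }f.
\label{eq:tau}
\end{equation}
Then $C\tau$ is the expected number of calls needed to do as well as two independent draws from $\pi$. We set $C\tau=\infty$ if $C=\infty$ or if no such $n$ exists.

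Under the same assumptions, our main result says that if some universal correction has $C\tau<\infty$, then \eqref{eq:is} satisfies a central limit theorem (CLT) for every $f\in L^2(\pi)$, with asymptotic variance
\begin{equation}
\sigma_f^2\le36\,C\tau\,\Var_\pi(f).
\label{eq:headline}
\end{equation}

\section{Notation and preliminaries}
\label{sec:notation}

We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\bar f\defeq f-\pi(f)$. A kernel is \emph{Harris ergodic} with respect to $\nu$ if it is $\psi$-irreducible and Harris recurrent with invariant probability $\nu$. The normalisation of $w$ below is only a matter of notation.

\begin{assumption}
\label{a:harris}
The kernel $P$ is Harris ergodic with respect to $\pi_a$. Moreover, $\pi_a(w)=1$ and $\pi(\ud\theta)=w(\theta)\pi_a(\ud\theta)$.
\end{assumption}

Let $\alpha(\theta)\defeq P(\theta,\T\setminus\{\theta\})$. If $\alpha>0$, the \emph{jump chain}, obtained by deleting repetitions, has kernel $\tilde P(\theta,A)\defeq P(\theta,A\setminus\{\theta\})/\alpha(\theta)$. It is Harris ergodic with respect to the probability proportional to $\alpha\pi_a$ \cite[Appendix C]{vhf}. Its time reversal $\tilde P^*$ is defined by
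\[
\pi_a(\ud x)\alpha(x)\tilde P(x,\ud y)=\pi_a(\ud y)\alpha(y)\tilde P^*(y,\ud x).
\]

\begin{assumption}
\label{a:diffuse}
For every $\theta$, we have $\alpha(\theta)>0$, and the measures $\tilde P(\theta,\cdot)$ and $\tilde P^*(\theta,\cdot)$ have no atoms, for some version of $\tilde P^*$.
\end{assumption}

This holds on $\mathbb R^d$ whenever the jumps have Lebesgue densities. It also covers Gibbs and Metropolis-within-Gibbs samplers for Lebesgue densities, with continuous proposals and a random or systematic scan. Reversible kernels are not excluded. By invariance, the assumption implies that $\pi_a$ and $\pi$ have no atoms.

A \emph{history} is a sequence $\mathbf z=(z_0,z_{-1},\ldots)$ in $\T$, and the \emph{shift} deletes its first entry. The finite measure
\[
\Pi(\ud\mathbf z)\defeq\pi_a(\ud z_0)\alpha(z_0)\tilde P^*(z_0,\ud z_{-1})\tilde P^*(z_{-1},\ud z_{-2})\cdots
\]
is $\pi_a(\alpha)$ times the law of the stationary jump chain read backwards. It is therefore invariant and ergodic under the shift.

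For disjoint measurable $A,B\subset\T$, a \emph{passage from $A$ to $B$} ends at time $k$ if $\Theta_k\in B$ and the last earlier visit to $A\cup B$ was to $A$. The \emph{capacity} $\capa(A,B)$ is the long-run frequency of such passages in the stationary chain, which exists by the ergodic theorem. Passages in the two directions alternate, so $\capa(A,B)=\capa(B,A)$. Note also that $\capa(A,\T\setminus A)\le\pi_a(\alpha\I_A)$.

\section{Universal corrections are time changes}
\label{sec:time}

We first check that the class of universal corrections is not trivial.

\begin{proposition}
\label{prop:stop}
The stopping rule is universal. Under Assumption \ref{a:harris}, its kernel $K_\Delta$ leaves $\pi$ invariant, its cost is $C=\Delta$, and for bounded measurable $f$,
\begin{equation}
\Delta(K_\Delta f-PK_\Delta f)=w(f-K_\Delta f).
\label{eq:resolvent}
\end{equation}
\end{proposition}

\begin{proof}
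Let $P$ be any Harris ergodic kernel with invariant probability $\nu$ and $0<\nu(w)<\infty$. The rule stops almost surely, because for some $\epsilon>0$ the chain visits $\{w>\epsilon\}$ infinitely often. Let $\beta\defeq\Delta/(w+\Delta)$ and $P_\beta(x,\ud y)\defeq\beta(x)P(x,\ud y)$. The finite measure $\mu\defeq(w+\Delta)\nu$ satisfies $\mu=w\nu+\mu P_\beta$. The mass of $\mu P_\beta^n$ tends to zero, so $\mu=\sum_{j\ge0}(w\nu)P_\beta^j$ is the occupation measure of the rule started from $w\nu$. Hence the output has the measure $(1-\beta)\mu=w\nu$, and the expected number of calls is $\mu(\beta)/\nu(w)=\Delta/\nu(w)$. Finally, \eqref{eq:resolvent} is a rearrangement of $K_\Delta f=(1-\beta)f+\beta PK_\Delta f$.
\end{proof}

Consider now a run of an arbitrary correction. If a call at $x$ is answered by $y\ne x$, we say that $y$ is a \emph{child} of $x$. Under Assumption \ref{a:diffuse}, a child is almost surely different from all points which have appeared earlier in the run. The input, the called points, the answers and the output therefore form a forest. Its roots are the input and any points which the correction names without having seen them.

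\begin{theorem}
\label{thm:rigid}
Suppose Assumptions \ref{a:harris} and \ref{a:diffuse} hold. Run a universal correction with $P$ and an input $(Y,S)\sim\pi_a^w$, and suppose that it stops almost surely, with output $(Y',S')$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely there are $D\ge0$ and points $Y=Z_0,Z_1,\ldots,Z_D=Y'$, each a child of the previous one.
\item Given $Z_0$, and independently of the rest of the run, let $(Z_0,Z_{-1},Z_{-2},\ldots)$ be a Markov chain with kernel $\tilde P^*$. Write $\bZ_j\defeq(Z_j,Z_{j-1},\ldots)$. Then $(\bZ_D,S')$ has the same law as $(\bZ_0,S)$.
\end{enumerate}
\end{theorem}

In words, the path which leads to the output is, when read backwards, an ordinary path of the \emph{approximate} jump chain. This is the sense in which the correction is a time change. It may choose among many branches and choose where to stop, but it cannot bias the path towards large weights. DA does precisely that, by discarding the moves it rejects.

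The proof, in Appendix \ref{app:rigid}, constructs kernels which store their recent history in the fine structure of the state. With high probability a correction cannot tell them from $P$, yet it must be exact for them, and so it must preserve the law of the stored history.

The next result, also proved in Appendix \ref{app:rigid}, gives the quantitative consequence.

\begin{theorem}
\label{thm:flow}
In the setting of Theorem \ref{thm:rigid}, suppose that $C<\infty$. There is a constant $c\in[0,C]$ such that
\begin{equation}
\E\sum_{j=1}^D\I(\bZ_j\in\cdot)=\E\sum_{j=0}^{D-1}\I(\bZ_j\in\cdot)=c\,\Pi(\cdot).
\label{eq:occupation}
\end{equation}
Moreover, for all disjoint measurable $A,B\subset\T$ and all $n\ge1$,
\begin{equation}
\P(Y_0\in A,\,Y_n\in B)\le nC\,\capa(A,B).
\label{eq:flow}
\end{equation}
\end{theorem}

The capacity in \eqref{eq:flow} is that of the approximate chain, and does not involve $w$.

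\section{Asymptotic variance and the cost of exact correction}
\label{sec:variance}

\begin{definition}
A \emph{Poisson pair} $(g,f)$ consists of bounded measurable functions such that $g-Pg=wf$. Let $R\in[0,\infty]$ be the least constant such that $\|\bar g\|\le R\|f\|$ for all Poisson pairs, with $R=\infty$ if there is no finite one.
\end{definition}

Every Poisson pair has $\pi(f)=0$. One may regard $1/R$ as the singular value gap of $(P-I)/w$, the generator of the process which stays at each state of the approximate chain for an exponential time with mean $w$.

\begin{theorem}
\label{thm:main}
Suppose Assumptions \ref{a:harris} and \ref{a:diffuse} hold.
\begin{enumerate}[label=(\roman*)]
\item \label{i:lower} Every universal correction satisfies $C\tau\ge R/18$.
\item \label{i:upper} If $R<\infty$, the stopping rule with any $\Delta>4R$ satisfies $C\tau\le3\Delta$.
\item \label{i:clt} If $R<\infty$, then for every $f\in L^2(\pi)$ and every initial distribution,
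\[
\sqrt n\,[E_n(f)-\pi(f)]\xrightarrow{n\to\infty}N(0,\sigma_f^2)
\quad\text{in distribution, where}\quad\sigma_f^2\le2R\,\Var_\pi(f).
\]
\end{enumerate}
In particular, the infimum of $C\tau$ over universal corrections lies in $[R/18,12R]$, and \eqref{eq:headline} holds.
\end{theorem}

We also record three direct consequences of Theorem \ref{thm:flow}, which show how the robustness of DA is lost. They are proved, together with Theorem \ref{thm:main}, in Appendix \ref{app:variance}.

\begin{corollary}
\label{cor:tails}
Suppose Assumptions \ref{a:harris} and \ref{a:diffuse} hold, and consider a universal correction with $C<\infty$.
\begin{enumerate}[label=(\roman*)]
\item \label{i:sup} We have $C\tau\ge\frac32\operatorname{ess\,sup}_\pi(w/\alpha)$.
\item \label{i:single} If there is no auxiliary variable and the stationary chain $(Y_k)$ is ergodic, then for every $f\in L^2(\pi)$,
\[
C\bigg[\liminf_{n\to\infty}\frac1n\Var\bigg(\sum_{k=1}^nf(Y_k)\bigg)+\Var_\pi(f)\bigg]\ge\pi_a\bigg(\frac{w^2\bar f^2}{\alpha}\bigg).
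\]
\item \label{i:bounded} Suppose that $N\le k$ almost surely. Suppose also that, for every $\epsilon>0$, the stationary jump chain has $k$ consecutive states in $\{w<\epsilon\}$ with positive probability. Then $Y'=Y$ almost surely.
\end{enumerate}
\end{corollary}

\begin{remark}
Regarding Corollary \ref{cor:tails}:
\begin{enumerate}[label=(\roman*)]
\item The right side in \ref{i:single} is at least $\pi_a(w^2\bar f^2)$, the asymptotic variance of IS with independent draws from $\pi_a$. If that is infinite, so is the asymptotic variance of the corrected chain.
\item The condition on the jump chain in \ref{i:bounded} holds for all $k$ if $\tilde P$ has a positive density with respect to $\pi_a$ and $\operatorname{ess\,inf}_{\pi_a}w=0$. The latter is typical when $\pi_a$ has heavier tails than $\pi$, which is the design recommended in \cite{vhf}. In this case no universal correction with a bounded number of calls can move at all, whatever rejection stages or multiple tries it uses.
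\end{enumerate}
\end{remark}

\begin{example}
Let $\T=[0,d]$ with $d\ge1$, let $\pi_a$ have density proportional to $e^{-\theta}$, and let $\pi$ be uniform. Let $P$ be the random-walk Metropolis kernel for $\pi_a$ with increments uniform on $[-1,1]$. In the DA chain, a proposal $\theta'\in\T$ passes both acceptance steps with probability $e^{-|\theta-\theta'|}\ge e^{-1}$. By comparison with the random walk on an interval, DA has a spectral gap of order $d^{-2}$, and so $C\tau=O(d^2)$. By Corollary \ref{cor:tails} \ref{i:sup}, every universal correction has $C\tau\ge3(e^d-1)/(2d)$ on the same reversible kernel.
\end{example}

\section{Nearly reversible chains and arbitrary estimators}
\label{sec:finite}

Exactness for all kernels is a strong requirement. One might hope to recover the efficiency of DA by tolerating some bias, or by restricting attention to kernels which nearly satisfy detailed balance. The following example shows that this fails in the worst case. We write $P^*$ for the time reversal of $P$.

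\begin{theorem}
\label{thm:finite}
Let $m\ge2$ and $d\ge21$ be integers. There are a finite set $\T$, a point $o\in\T$, functions $w:\T\to[1,2^d]$ and $f:\T\to\{0,1\}$, and irreducible kernels $P_0,\ldots,P_{2^d}$ with the following properties. Here $\nu_i$ is the invariant probability of $P_i$ and $\pi_i\propto w\nu_i$. An estimate is called \emph{accurate} if it is within $1/12$ of $\pi_i(f)$ with probability at least $2/3$.
\begin{enumerate}[label=(\roman*)]
\item \label{i:near} $P_0$ is reversible, and $\nu_i(y)P_i(y,x)\ge(1-1/m)\,\nu_i(x)P_i(x,y)$ for all $i,x,y$.
\item \label{i:gap} For each $i$, both $\bar P_i\defeq(P_i+P_i^*)/2$ and its DA correction have spectral gap at least $1/(8m^2d^3)$.
\item \label{i:algs} Started from $o$, DA with $\bar P_i$ is accurate after $O(m^3d^5)$ steps, and IS with $P_i$ is accurate after $O(2^dm^3d^5)$ steps.
\item \label{i:query} Suppose an algorithm knows the whole family but not $i$, makes at most $n$ calls to $P_i$ at points of its choice, and is accurate for every $i$. Then $n\ge2^d/3$.
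\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:finite}. The kernel $P_0$ is a random walk on a tree, and $P_i$ has one additional edge which drives a weak current around a long cycle. The current changes the target substantially, but the edge is hard to find from either end.

\section{Discussion}
\label{sec:discussion}

The estimator of \cite{vhf} is valid without reversibility, and it is sensitive to large weights. Our results show that these two properties go together. Under Assumptions \ref{a:harris} and \ref{a:diffuse}, an exact black-box correction with the same generality is at least as sensitive, up to a constant and in the worst case over functions. To do substantially better, it must use further knowledge of the kernel, such as detailed balance, a known skew symmetry, or a simulator for the time reversal.

We count calls to $P$, and give the correction free access to $w$. If an evaluation of $w$ costs as much as $\kappa$ calls, then IS costs at most $1+\kappa$ per step, and the comparison of total costs loses this factor. We prove no lower bound on the number of weight evaluations alone. With estimated weights, the asymptotic variance of IS has an additional noise term \cite[Section 5]{vhf}, which \eqref{eq:headline} does not control.

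Assumption \ref{a:diffuse} excludes countable spaces, and also lifted samplers which flip a velocity deterministically upon rejection. We do not know what replaces Theorem \ref{thm:rigid} in these cases. The constants in Theorem \ref{thm:main} have not been optimised.

\appendix

\section{Proofs about the time change property}
\label{app:rigid}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
\emph{Step 1: labels.} Fix $k\ge1$ and a measurable map $\phi$ from $\T$ to a finite set $F$. Let $\Lab\defeq F^k\cup\{\dagger\}$ and $q\defeq|\Lab|$. Define an update of labels by
\[
\Phi(x,\ell)\defeq(\phi(x),\ell_1,\ldots,\ell_{k-1})\quad\text{for }\ell\in F^k,
\qquad\Phi(x,\dagger)\defeq\dagger.
\]
Let $\lambda(x,\cdot)$ be the law of $(\phi(Z_{-1}),\ldots,\phi(Z_{-k}))$ given $Z_0=x$, so that $\lambda(x,\dagger)=0$. Conditioning on $Z_{-1}$ gives, for all $y\in\T$ and $\ell'\in\Lab$,
\begin{equation}
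\lambda(y,\ell')=\int\tilde P^*(y,\ud x)\sum_{\ell\in\Lab}\lambda(x,\ell)\,\I\big(\Phi(x,\ell)=\ell'\big).
\label{eq:lambda}
\end{equation}

\emph{Step 2: a random labelling of the space.} Take a refining sequence of finite measurable partitions of $\T$ which separates points. For an atomless probability $\mu$, the sum $\sum_I\mu(I)^2$ over the cells decreases along this sequence to the $\mu\otimes\mu$-measure of the diagonal, which is zero.

Given a partition, let $h:\T\to\Lab$ be constant on each cell, with independent uniform values on different cells. Define
\begin{align*}
A_h(x,\ell)&\defeq q\,\tilde P(x,\{h=\ell\}),\\
B_h(y,\ell)&\defeq q\int\tilde P^*(y,\ud x)\,\lambda(x,h(x))\,\I\big(\Phi(x,h(x))=\ell\big).
\end{align*}
Their means are $1$ and, by \eqref{eq:lambda}, $\lambda(y,\ell)$. Each is a sum over the cells $I$ of independent terms in $[0,q\mu(I)]$, where $\mu=\tilde P(x,\cdot)$ or $\mu=\tilde P^*(y,\cdot)$. By Assumption \ref{a:diffuse}, their variances tend to zero as the partition is refined. If $\lambda(y,\ell)=0$, then $B_h(y,\ell)=0$ almost surely. Fix $\eta\in(0,1)$ and let
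\[
G_h\defeq\big\{x:\ A_h(x,\ell)\le1+\eta\ \text{and}\ B_h(x,\ell)\le(1+\eta)\lambda(x,\ell)\ \text{for all }\ell\in\Lab\big\}.
\]
By Chebyshev's inequality,
\begin{equation}
\P(x\in G_h)\to1\qquad\text{for every }x\in\T.
\label{eq:good}
\end{equation}

\emph{Step 3: a kernel which carries the labels.} For a fixed $h$, define the measure $\nu_h(\ud x)\defeq q\lambda(x,h(x))\pi_a(\ud x)$. Define also the kernel $H_h(x,\ud y)\defeq(1-\eta)r_h(x,y)P(x,\ud y)$, where $r_h(x,x)\defeq1$ and
\[
r_h(x,y)\defeq q\,\I\big(h(y)=\Phi(x,h(x))\big)\,\I(x,y\in G_h)\qquad\text{for }y\ne x.
\]
The bound on $A_h$ gives $H_h(x,\T)\le1-\eta^2$. The definition of $\tilde P^*$ and the bound on $B_h$ give
\begin{align*}
(\nu_hH_h)(\ud y)&\le(1-\eta)\big[(1-\alpha(y))\nu_h(\ud y)+\alpha(y)\,qB_h(y,h(y))\,\I(y\in G_h)\,\pi_a(\ud y)\big]\\
&\le(1-\eta^2)\,\nu_h(\ud y).
\end{align*}
Note that $\nu_h(w)\le q$, and suppose that $\nu_h(w)>0$. Let $\zeta_h$ be the probability proportional to $\nu_h-\nu_hH_h$, and set
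\[
P_h(x,\cdot)\defeq H_h(x,\cdot)+\big(1-H_h(x,\T)\big)\zeta_h(\cdot).
\]
This is a Markov kernel with $\nu_hP_h=\nu_h$. It is uniformly ergodic, because $P_h(x,\cdot)\ge\eta^2\zeta_h$. The correction is therefore exact for $P_h$.

Let $(x_i,x_i')_{i\le N}$ be the called points and the answers in the run with $P$. Since $P_h\ge H_h$, exactness for $P_h$ implies that for every measurable $\psi:\T\times\Sp\times\Lab\to[0,1]$,
\begin{equation}
\begin{split}
&\E\bigg[q\lambda(Y,h(Y))\,(1-\eta)^N\prod_{i=1}^Nr_h(x_i,x_i')\;\psi\big(Y',S',h(Y')\big)\bigg]\\
&\qquad\le\E\big[q\lambda(Y,h(Y))\,\psi\big(Y,S,h(Y)\big)\big].
\end{split}
\label{eq:key}
\end{equation}
Both expectations refer to the run with $P$ started from $\pi_a^w$. If $\nu_h(w)=0$, both sides vanish, so \eqref{eq:key} holds for all $h$.

\emph{Step 4: averaging over $h$.} Given a run, label its forest as follows. The input receives a label $\Lambda\sim\lambda(Y,\cdot)$. The other roots receive independent uniform labels. A child of a point $x$ with label $\ell$ receives the label $\Phi(x,\ell)$. Let $\Lambda'$ be the label of $Y'$.

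Average \eqref{eq:key} over $h$, taken independent of the run. The right side becomes $\E\psi(Y,S,\Lambda)$. On the left side, fix the run. Once the partition is fine enough, its finitely many distinct points lie in different cells, so their $h$-values are independent and uniform. By \eqref{eq:good}, deleting the indicators of $G_h$ changes the average over $h$ by an amount which tends to zero, the integrand being bounded by $q^{N+1}$. After this deletion, the product of $q\lambda(Y,h(Y))$ and the factors $r_h$ is exactly the density of the forest labelling with respect to the uniform labelling. The average over $h$ thus converges to $(1-\eta)^N\E[\psi(Y',S',\Lambda')\mid\text{run}]$. Applying Fatou's lemma and then letting $\eta\downarrow0$, we obtain
\[
\E\psi(Y',S',\Lambda')\le\E\psi(Y,S,\Lambda).
\]
The same holds for $1-\psi$, so $(Y',S',\Lambda')$ and $(Y,S,\Lambda)$ have the same law.

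In particular, $\Lambda'\ne\dagger$ almost surely. Given a run in which $Y'$ is outside the tree of the input, $\Lambda'=\dagger$ with probability $1/q$. Such runs therefore have probability zero, which proves (i).

We may now take $\Lambda=(\phi(Z_{-1}),\ldots,\phi(Z_{-k}))$, and then $\Lambda'=(\phi(Z_{D-1}),\ldots,\phi(Z_{D-k}))$. As $k$ and $\phi$ are arbitrary, the laws in (ii) agree on all finite-dimensional rectangles, and hence are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Let $\mu$ be the measure on the left of \eqref{eq:occupation}. It is finite because $D\le N$. Its image under the shift is the middle expression in \eqref{eq:occupation}. The two are equal, because $\bZ_0$ and $\bZ_D$ have the same law.

That common law has density $w(z_0)/\alpha(z_0)$ with respect to $\Pi$. Every $\bZ_j$ with $j\le D$ is an iterated shift of $\bZ_D$, and $\Pi$ is shift invariant, so $\mu\ll\Pi$. By Birkhoff's theorem, a finite invariant measure which is absolutely continuous with respect to an ergodic one is a multiple of it. Hence $\mu=c\Pi$.

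The function $1/\alpha(z_0)$ has $\Pi$-integral one, and each step from $Z_j$ to $Z_{j+1}$ comes from a different call. Therefore
\[
c=\E\sum_{j=0}^{D-1}\frac1{\alpha(Z_j)}\le\E\sum_{i=1}^N\frac{\I(x_i'\ne x_i)}{\alpha(x_i)}=\sum_{i\ge1}\P(N\ge i)=C.
\]

Let $\Gamma$ be the set of histories with $z_0\in B$ whose most recent earlier entry in $A\cup B$ lies in $A$. A chain and its jump chain make the same passages, and the long-run frequency of jumps is $\pi_a(\alpha)$. Thus $\Pi(\Gamma)=\capa(A,B)$. If $Y\in A$ and $Y'\in B$, then $\bZ_j\in\Gamma$ for some $1\le j\le D$. This gives \eqref{eq:flow} for $n=1$. For general $n$, apply this to the $n$-fold iterate of the correction, which is universal and, by Theorem \ref{thm:rigid}, has cost $nC$.
\end{proof}

\section{Proofs about asymptotic variance and cost}
\label{app:variance}

\begin{lemma}
\label{lem:cross}
For every Poisson pair $(g,f)$ and all $a<b$,
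\[
(b-a)\,\capa(\{g\ge b\},\{g\le a\})\le\pi\big(|f|\,\I(g>a)\big).
\]
\end{lemma}

\begin{proof}
Let $(\Theta_k)_{k\ge0}$ be stationary, and let $A\defeq\{g\ge b\}$ and $B\defeq\{g\le a\}$. Let $I_k$ be the indicator that the chain has visited $A\cup B$ by time $k$ and that its last such visit was to $A$. If $V_n$ passages from $A$ to $B$ have ended by time $n$, then
\[
\sum_{k=0}^{n-1}I_k\big[g(\Theta_k)-g(\Theta_{k+1})\big]\ge(b-a)V_n-2\sup|g|.
\]
The $k$th term has expectation $\E[I_kw(\Theta_k)f(\Theta_k)]$. This is at most $\pi(|f|\I(g>a))$, because $I_k=1$ implies $g(\Theta_k)>a$. Take expectations, divide by $n$ and let $n\to\infty$.
\end{proof}

If $\tau<\infty$, then \eqref{eq:tau} implies that for bounded $u$,
\begin{equation}
\frac1{\tau^2}\sum_{j,k=1}^\tau\E\big(u(Y_j)-u(Y_k)\big)^2
=2\Var_\pi(u)-2\Var\bigg(\frac1\tau\sum_{k=1}^\tau u(Y_k)\bigg)\ge\Var_\pi(u).
\label{eq:spread}
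\end{equation}
We use this together with $\tau^{-2}\sum_{j,k=1}^\tau|j-k|\le\tau/3$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\ref{i:lower} We may assume that $C\tau<\infty$. Let $(g,f)$ be a Poisson pair. Subtracting a constant, we may assume that zero is a median of $g$ under $\pi$. Let $u\defeq g^+$. Then $\pi(u)^2\le\pi(u>0)\pi(u^2)\le\pi(u^2)/2$, so $\Var_\pi(u)\ge\pi(u^2)/2$.

For $0\le y\le x$ we have
\begin{equation}
(x-y)^2\le\tfrac1{16}x^2+\tfrac53\big(\tfrac9{16}x^2-y^2\big)^+.
\label{eq:elementary}
\end{equation}
This is clear for $y\ge3x/4$. On $[0,3x/4]$ the left side is convex in $y$, the right side is concave, and they agree at both endpoints.

By \eqref{eq:flow}, the symmetry of the capacity, and Lemma \ref{lem:cross} with $b=4a/3$,
\begin{align*}
\E\big(\tfrac9{16}u(Y_j)^2-u(Y_k)^2\big)^+
&=\int_0^\infty2a\,\P\big(g(Y_j)\ge\tfrac43a,\ g(Y_k)\le a\big)\,\ud a\\
&\le6|j-k|C\int_0^\infty\pi\big(|f|\I(g>a)\big)\,\ud a=6|j-k|C\,\pi(|f|u).
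\end{align*}
Applying \eqref{eq:elementary} to both possible orderings of $u(Y_j)$ and $u(Y_k)$ gives
\[
\E\big(u(Y_j)-u(Y_k)\big)^2\le\tfrac18\pi(u^2)+20|j-k|C\,\pi(|f|u).
\]
By \eqref{eq:spread}, $\frac12\pi(u^2)\le\frac18\pi(u^2)+\frac{20}3C\tau\,\pi(|f|u)$, and hence $\pi(u^2)\le18C\tau\,\pi(|f|u)$. Adding the same inequality for the pair $(-g,-f)$, we get
\[
\|g\|^2\le18C\tau\,\pi(|fg|)\le18C\tau\|f\|\|g\|.
\]
Since $\|\bar g\|\le\|g\|$, it follows that $R\le18C\tau$.

\ref{i:upper} Let $f$ be bounded with $\pi(f)=0$, let $\Delta>0$, and write $v\defeq K_\Delta f$. By Proposition \ref{prop:stop}, $\pi(v)=0$ and $(\Delta v,f-v)$ is a Poisson pair. Moreover, $\pi(v(f-v))=\Delta\,\pi_a(v(v-Pv))\ge0$, so $\|f-v\|\le\|f\|$. Consequently
\begin{equation}
\|K_\Delta f\|\le(R/\Delta)\|f\|.
\label{eq:contract}
\end{equation}
If $\Delta>4R$, the variance of an average of $f$ over three successive states is at most $\frac19(3+\frac44+\frac2{16})\|f\|^2\le\frac12\|f\|^2$. Thus $\tau\le3$, while $C=\Delta$.

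\ref{i:clt} For a Poisson pair $(g,f)$, let
\[
\xi(x,y)\defeq g(y)-Pg(x)=g(y)-g(x)+w(x)f(x).
\]
With $(\Theta_k)$ stationary, the variables $\xi(\Theta_k,\Theta_{k+1})$ are martingale differences, and
\begin{equation}
\E\,\xi(\Theta_0,\Theta_1)^2=\pi_a\big(g^2-(Pg)^2\big)=2\pi(f\bar g)-\pi_a(w^2f^2)\le2R\|f\|^2.
\label{eq:mart}
\end{equation}

Letting $\Delta\to\infty$ in \eqref{eq:contract} shows that the second components of Poisson pairs are dense among the centred functions in $L^2(\pi)$. Given $f\in L^2(\pi)$, choose Poisson pairs $(g_j,f_j)$ with $\pi(g_j)=0$ and $f_j\to\bar f$ in $L^2(\pi)$. Differences of Poisson pairs are Poisson pairs. Hence $(g_j)$ converges in $L^2(\pi)$, and by \eqref{eq:mart} the corresponding $\xi_j$ converge in $L^2(\pi_a\otimes P)$. Their limit $\xi$ again defines martingale differences, with variance $\sigma_f^2\le2R\|\bar f\|^2$.

We also have $wf_j\to w\bar f$ in $L^1(\pi_a)$, so $g_j(\Theta_k)-g_j(\Theta_0)$ converges in probability for each $k$. On the event $\{w(\Theta_k)>0\}$, the variables $g_j(\Theta_k)$ converge in probability, and therefore so do the $g_j(\Theta_0)$. The union of these events over $k$ has probability one. Thus $g_j$ converges in $\pi_a$-probability to a finite function $g$, and almost surely
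\[
\sum_{k=1}^nw(\Theta_k)\bar f(\Theta_k)=\sum_{k=1}^n\xi(\Theta_k,\Theta_{k+1})+g(\Theta_1)-g(\Theta_{n+1}).
\]
The last two terms are bounded in probability. By the CLT for square integrable stationary ergodic martingale differences \cite{billingsley}, the left side divided by $\sqrt n$ converges in distribution to $N(0,\sigma_f^2)$. For a Harris ergodic chain, a CLT which holds for one initial distribution holds for all \cite[Proposition 17.1.6]{meyn-tweedie}. Since $n^{-1}\sum_{k=1}^nw(\Theta_k)\to1$ almost surely, Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
\ref{i:sup} Assume that $\tau<\infty$. Let $b>0$ and $A\subset\{w\ge b\alpha\}$ with $\pi(A)>0$. By \eqref{eq:flow},
\[
\E\big(\I_A(Y_j)-\I_A(Y_k)\big)^2\le2|j-k|C\,\pi_a(\alpha\I_A)\le2|j-k|C\,\pi(A)/b.
\]
Then \eqref{eq:spread} gives $1-\pi(A)\le2C\tau/(3b)$. As $\pi$ has no atoms, $\pi(A)$ can be taken arbitrarily small.

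\ref{i:single} Let $K$ be the kernel of $(Y_k)$ and $p(\theta)\defeq K(\theta,\T\setminus\{\theta\})$. By \eqref{eq:occupation}, $\pi(p\I_A)\le C\pi_a(\alpha\I_A)$ for all $A$, so $p\le C\alpha/w$ $\pi$-almost everywhere. Also $p>0$ almost everywhere, because the chain is ergodic and $\pi$ has no atoms. For bounded $\psi$, let
\[
U_n\defeq\sum_{k=0}^{n-1}\psi(Y_k)\big[\I(Y_{k+1}=Y_k)-1+p(Y_k)\big],\qquad\Sigma_n\defeq\sum_{k=1}^n\bar f(Y_k).
\]
Then $(U_n)$ is a martingale with $\E U_n^2=n\,\pi(\psi^2p(1-p))$. With $G_l\defeq\sum_{i=0}^{l-1}K^i\bar f$, the covariance of its $k$th term with $\Sigma_n$ is
\[
\pi\big(\psi(1-p)(G_{n-k}-KG_{n-k})\big)=\pi\big(\psi(1-p)(\bar f-K^{n-k}\bar f)\big).
\]
The mean ergodic theorem and the inequality $\Sigma_n^2\ge2U_n\Sigma_n-U_n^2$ now give
\[
\liminf_{n\to\infty}n^{-1}\E\Sigma_n^2\ge\pi\big((1-p)(2\psi\bar f-p\psi^2)\big).
\]
Take for $\psi$ the function $\bar f/p$ truncated to $[-l,l]$, and let $l\to\infty$. The right side increases to $\pi(\bar f^2/p)-\pi(\bar f^2)$, and the bound on $p$ gives the claim.

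\ref{i:bounded} Give each point in the tree of the input the history formed by the point itself, its ancestors, and then $Z_{-1},Z_{-2},\ldots$. Let $\mu_j$ be the expected counting measure of the histories in generation $j$, so that $\mu_0$ has density $w(z_0)/\alpha(z_0)$ with respect to $\Pi$. Each point $z_0$ is called at most $k$ times, and each call produces a child according to $\alpha(z_0)\tilde P(z_0,\cdot)$. Prepending a draw from $\tilde P(z_0,\cdot)$ to a history turns a density with respect to $\Pi$ into its composition with the shift. By induction, $\mu_j(\ud\mathbf z)\le k^jw(z_{-j})\Pi(\ud\mathbf z)$ for $j\ge1$.

Since $c\Pi\le\sum_{j=1}^k\mu_j$, we get $c\le\sum_{j=1}^kk^jw(z_{-j})$ for $\Pi$-almost every history. The hypothesis forces $c=0$, and so $D=0$ almost surely.
\end{proof}

\section{Proof about nearly reversible chains}
\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
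\emph{Construction.} Let $M\defeq2^d$, $L\defeq md$ and $b_k\defeq2^{\lceil k/m\rceil}$ for $0\le k\le L$. The set $\T$ is the vertex set of a tree rooted at $o$, with symmetric edge conductances $\gamma$. The tree has three parts.
\begin{enumerate}[label=(\alph*)]
\item Leaves $u_1,\ldots,u_M$ are joined to $o$ by edges of conductance $1/M$, and $w(u_i)\defeq1$.
\item A path $o=p_0,p_1,\ldots,p_L$ has $\gamma(p_{k-1},p_k)\defeq1/b_k$ and $w(p_k)\defeq b_k$.
\item A branching part of depth $L$ grows from $p_L$. Each vertex at depth $k-1$ has $b_k/b_{k-1}\in\{1,2\}$ children, and each edge into depth $k$ has conductance $1/(Mb_k)$. Here $w\defeq M$, and the leaves are $v_1,\ldots,v_M$.
\end{enumerate}
Let $\mathsf B$ be the set of vertices at depths $1,\ldots,L$ in part (c), and let $f\defeq\I_{\mathsf B}$.

Set $U_0\equiv1$ and $J\defeq1/(mM)$. For $i\ge1$, define $U_i:\T\to(0,\infty)$ by $U_i(o)=1$ and the following rule. Along the path from $u_i$ to $v_i$, it increases by $J/\gamma(e)$ across each edge $e$. Across all other edges it does not change. Let $F_i(x,y)\defeq U_i(x)\gamma(x,y)$ on the edges of the tree. For $i\ge1$, add
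\[
F_i(u_i,v_i)\defeq1/M,\qquad F_i(v_i,u_i)\defeq(1-1/m)/M,
\]
and let $F_i$ vanish elsewhere. For $i\ge1$, the net flow $F_i(x,y)-F_i(y,x)$ is a current of strength $J$ from $v_i$ through the tree to $u_i$, and back along the added edge. Hence $F_i(x)\defeq\sum_yF_i(x,y)=\sum_yF_i(y,x)$, and the kernel $P_i(x,y)\defeq F_i(x,y)/F_i(x)$ has invariant probability $\nu_i(x)\propto F_i(x)$. The factor $U_i(x)$ cancels in this ratio, so
\begin{equation}
P_i(x,\cdot)=P_0(x,\cdot)\qquad\text{unless }x\in\{u_i,v_i\}.
\label{eq:same}
\end{equation}

\emph{Proof of \ref{i:near}.} The kernel $P_0$ is reversible since $F_0$ is symmetric. Let $i\ge1$. The inequality holds on the added edge by definition, and on the edge from $o$ to $u_i$ because $U_i(u_i)=1-1/m$. In part (b), $U_i\ge1$ and the increments are $Jb_k\le1/m$. As $\sum_{k=1}^Lb_k=2m(M-1)$, we have $U_i(p_L)=3-2/M\in[2,3]$. On the branch leading to $v_i$, the increment into depth $k$ is $b_k/m$, and the value at depth $k-1$ is at least $2+m^{-1}\sum_{j=1}^{k-1}b_j\ge b_k$. So the values of $U_i$ at the two ends of any tree edge have ratio at least $1-1/m$.

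\emph{The targets.} Let $\mu_i(x)\defeq w(x)F_i(x)$, so that $\pi_i\propto\mu_i$. Under $\mu_0$, each depth $1,\ldots,L-1$ of $\mathsf B$ has mass $2$, and depth $L$ has mass $1$. The leaves in (a) have total mass $1$, and each $p_k$ has mass in $[3/2,2]$. Thus
\[
\mu_0(\mathsf B)=2L-1,\qquad3L/2\le\mu_0(\T\setminus\mathsf B)\le2L+3,\qquad\pi_0(f)\le4/7.
\]
For $i\ge1$, the increment $b_j/m$ affects a fraction $1/b_j$ of the vertices at each depth $k\ge j$. The average of $U_i$ at depth $k$ is therefore $U_i(p_L)+k/m$. Including the added edge, we find
\[
Ld\le\mu_i(\mathsf B)\le Ld+6L+1,\qquad\mu_i(\T\setminus\mathsf B)\le3(2L+3)+1\le7L.
\]
Hence $\pi_i(f)\ge d/(d+7)\ge3/4$ for $i\ge1$. For all $i\ge0$ we have $\mu_i(\T)\le2Ld$. Since $w\ge1$ and $F_i(o)\ge1$, both $\nu_i(o)$ and $\pi_i(o)$ are at least $1/(2Ld)$.

\emph{Proof of \ref{i:gap}.} For a tree edge $e=\{x,y\}$, let
\[
\bar F_i(e)\defeq\tfrac12\big(F_i(x,y)+F_i(y,x)\big),\qquad\rho_i(e)\defeq\min\{w(x),w(y)\}\,\bar F_i(e).
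\]
These are the stationary flows of $\bar P_i$ and of its DA correction, relative to the measures $F_i$ and $\mu_i$. Let $\T_e$ be the set of vertices which $e$ separates from $o$ in the tree. We claim that $\mu_i(\T_e)\le4Ld\,\rho_i(e)$. In part (a) the ratio $\mu_i(\T_e)/\rho_i(e)$ is at most $4$. In part (b), and on the branch leading to $v_i$, we have $\rho_i(e)\ge1/2$ and $\mu_i(\T_e)\le2Ld$. For the remaining edges, $U_i$ is constant on $e$ and on $\T_e$, and the ratio is at most $2L$.

Every vertex is within $2L$ edges of $o$. By the Cauchy--Schwarz inequality, every function $g$ satisfies
\[
\sum_x\mu_i(x)\big(g(x)-g(o)\big)^2\le8L^2d\sum_{e=\{x,y\}}\rho_i(e)\big(g(x)-g(y)\big)^2.
\]
This gives the gap of the DA chain. Because $w$ does not decrease away from $o$, we also have $\sum_{x\in\T_e}F_i(x)\le4Ld\,\bar F_i(e)$, and the same argument applies to $\bar P_i$.

\emph{Proof of \ref{i:algs}.} Consider a finite stationary chain $(X_k)$ with law $\nu$, whose additive reversibilisation has gap at least $1/t$. If $\nu(\varphi)=0$, the centred solution $g$ of the Poisson equation satisfies $\nu(g^2)\le t\,\nu(g\varphi)$, and hence $\nu(g^2)\le t^2\nu(\varphi^2)$. The martingale decomposition used in Appendix \ref{app:variance} gives, for $n\ge t$,
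\[
\E\bigg(\frac1n\sum_{k=1}^n\varphi(X_k)\bigg)^2\le\frac{(\sqrt{2nt}+2t)^2}{n^2}\,\nu(\varphi^2)\le\frac{12t}n\,\nu(\varphi^2).
\]
Take $t=8m^2d^3$. For DA, use $\varphi=f-\pi_i(f)$. For IS, let $\hat w\defeq w/\nu_i(w)\le2^d$ and use $\varphi=\hat w(f-\pi_i(f))$ and $\varphi=\hat w-1$, both of which have $\nu_i(\varphi^2)\le2^d$. Starting from $o$ multiplies error probabilities by at most $2md^2$. The claim follows from Chebyshev's inequality.

\emph{Proof of \ref{i:query}.} Run the algorithm with $P_0$. The sets $\{u_i,v_i\}$ are disjoint, so for some $i\ge1$ it calls a point of $\{u_i,v_i\}$ with probability at most $n/M$. By \eqref{eq:same}, the laws of its output under $P_0$ and $P_i$ are within $n/M$ in total variation. Since $\pi_i(f)-\pi_0(f)\ge5/28>1/6$, no output is within $1/12$ of both values. Accuracy for both kernels therefore requires $n/M\ge1/3$.
\end{proof}

\end{document}
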